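# A Short Proof of the Estimation Rate for the Dimension of Graphons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Issartel showed that a single random graph on $n$ nodes determines the Minkowski dimension of its graphon up to an error of order $1/\log n$, under two conditions on small balls. The result rests on a bound for estimated neighborhood distances that holds for every graphon. We give a short, self-contained proof of both statements, for the same estimators. The distances are handled by one identity, and the dimension by one separated set, which bounds the estimated covering number from both sides. The only external tool is Hoeffding's inequality, and one of the original hypotheses is never used. We also give short proofs of the two matching lower bounds. The one for the dimension is obtained on a smaller class of graphons than before.

**Keywords:** graphon, neighborhood distance, covering number, Minkowski dimension, minimax rate.

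## 1. Introduction

A network is simple when its nodes follow few patterns of connection. In a stochastic block model, one can count these patterns. In a general latent space model there may be infinitely many, and one asks instead how fast their number grows as the resolution improves.

Issartel (2021) turned this growth exponent into a complexity index and found the optimal rate for estimating it. The purpose of this note is to reach that rate by a more direct route.

### 1.1 Modeling assumption

We work with $W$-random graphs. Each node $i$ carries a hidden label $\omega_i$, drawn from a probability space $(\Omega,\mu)$, and nodes $i,j$ are joined with probability $W(\omega_i,\omega_j)$. The neighborhood distance $r_W(x,y)$ is the $L^2$ distance between the slices $W(x,\cdot)$ and $W(y,\cdot)$. The target is the Minkowski dimension $\dim\Omega$ of $(\Omega,r_W)$.

### 1.2 Contribution

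#### 1.2.1 Statistical estimation

The main result of Issartel (2021) is Theorem 2 below, which is built on Theorem 1. Both carry the same numbers in that paper. The estimators are recalled in Section 4. Write
$$\rho_i=\min_{k\ne i}r_W(\omega_i,\omega_k).$$

**Theorem 1.** *For every graphon, with probability at least $1-2/n$, all nodes $i,j$ satisfy*
$$|r_W^2(\omega_i,\omega_j)-\widehat r^{\,2}(i,j)|\lesssim\rho_i+\rho_j+\sqrt{\log(n)/n}.$$

**Theorem 2.** *Suppose that $\dim\Omega\in[0,D]$ and that conditions $(H_1)$, $(H_2)$ of Section 4.4 hold. For large $n$, with probability at least $1-C'/n$,*
$$|\widehat{\dim}_D-\dim\Omega|\lesssim1/\log n.$$

We prove both with explicit constants (Theorems 3 and 6).

The original passage from Theorem 1 to Theorem 2 has four stages:

1. It compares the covering numbers of the latent space, the true sample and the estimated sample.
2. It covers $\Omega$ by balls much smaller than the working radius $\epsilon$.
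3. It proves an occupancy bound that puts two sampled points in each of these balls.
4. It expands the logarithms of the randomly perturbed radii.

We replace these stages by one maximal $\epsilon/4$-separated set. A volume count bounds its size, and this count serves twice: it pays for the only union bound in this step, and it is itself the upper bound on the estimated covering number. The same set gives the lower bound. Constant factors are lost, but they cost only $O(1/\log n)$ after taking logarithms.

#### 1.2.2 Optimality

The lower bounds are not needed for Theorems 1 and 2. We include them so that the optimality claims are covered as well.

For the distances (Theorem 4), a single counting statistic replaces the permutation discrepancies and the six lemmas of Issartel (2021, Appendix D.2). For the dimension (Theorem 7), we couple two explicit Cantor sets on the line. They satisfy the hypotheses at all scales, whereas the earlier lower bound relaxed the hypotheses below scale $1/n$.

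### 1.3 Connection with the literature

#### 1.3.1 W-random graph model

The view of a graphon as a metric space, whose dimension controls the size of regularity partitions, comes from Lovász and Szegedy (2010); see also Lovász (2012). The statistical problem, the estimators and the rates considered here are due to Issartel (2021). We know of no other proof of Theorem 2.

#### 1.3.2 Graphon estimation

Zhang, Levina and Zhu (2017) introduced the dissimilarity (1) and the device of replacing a slice by a nearby one inside an inner product. Our identity (5) is an instance of that device, and the concentration step before it is the usual one. Our proof of Theorem 1 is thus a shortening of the known argument rather than a new method. The same ideas are used for seriation by Issartel, Giraud and Verzelen (2024) and in econometrics by Zeleneev (2026).

The mechanism behind Theorem 4 is Issartel's: two rare nodes in a five-block model reveal only the product of their parameters. Our changes are the choice of parameters and the reduction to a test.

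#### 1.3.3 Intrinsic dimension estimation

For observed points, dimension estimators are studied by Kégl (2002) and by Cholaquidis, Cuevas and Pateiro-López (2024), among others. Maximal separated sets and volume counts are classical (Kolmogorov and Tikhomirov, 1961), as are Cantor constructions (Falconer, 1990) and Le Cam's two-point method (see Tsybakov, 2009). Like Issartel's lower bound, Theorem 7 uses the fact that $\epsilon^{1/\log n}$ is of constant order when $\epsilon$ is a fixed power of $n$.

**Outline of the paper.** Sections 2 and 3 fix the definitions. Section 4 contains the precise statements, and Section 5 some comments. The whole proof of Theorems 1 and 2 is in Appendices A.1 and B.1. The lower bounds are proved in Appendices A.2 and B.2.

**Notation.** We use $[n]=\{1,\dots,n\}$, $a\vee b=\max(a,b)$, $a\wedge b=\min(a,b)$ and $[a]_+=a\vee0$. The symbol $\lesssim$ hides a factor independent of $n$. Logarithms are natural, and balls $B(x,\epsilon)$ are closed.

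## 2. Model

A graphon consists of a probability space $(\Omega,\mu)$ and a symmetric measurable function $W:\Omega^2\to[0,1]$. Let $n\ge3$, and draw $\omega_1,\dots,\omega_n$ independently from $\mu$. Given these points, the variables $A_{ij}$, $i<j$, are independent Bernoulli variables with means $W(\omega_i,\omega_j)$. Set $A_{ji}=A_{ij}$ and $A_{ii}=0$. An estimator is a function of $A$ alone.

We write $W_i=W(\omega_i,\cdot)$, and $A_i$ for the $i$th row of $A$. The two inner products are
$$\langle f,g\rangle=\int fg\,d\mu,\qquad\langle A_i,A_j\rangle_n=\frac1n\sum_{k=1}^nA_{ik}A_{jk}.$$

## 3. Complexity index

Equip $\Omega$ with the pseudometric
$$r_W(x,y)=\|W(x,\cdot)-W(y,\cdot)\|_{L^2(\mu)}.$$
Let $N(\epsilon)$ be the least number of balls of radius $\epsilon$, centered in $\Omega$, whose union is $\Omega$. Provided the limit exists,
$$\dim\Omega=\lim_{\epsilon\to0}\frac{\log N(\epsilon)}{\log(1/\epsilon)}.$$

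To make this index identifiable, Issartel restricts to *pure* graphons, for which $(\Omega,r_W)$ is a complete separable metric space and $\mu$ has full support. Our upper bounds do not use purity, and our examples are all pure.

## 4. Estimation of the complexity index

### 4.1 Distance-estimator

For $j\ne i$, set
$$\widehat f(i,j)=\max_{k\ne i,j}|\langle A_k,A_i-A_j\rangle_n|,\tag{1}$$
and let $\widehat m(i)$ be any minimizer of $\widehat f(i,j)$ over $j\neq i$. Issartel's estimator is
$$\widehat r^{\,2}(i,j)=\Big[\langle A_i,A_{\widehat m(i)}\rangle_n+\langle A_j,A_{\widehat m(j)}\rangle_n-2\langle A_i,A_j\rangle_n\Big]_+.\tag{2}$$

We have made explicit the positive part, which is needed to take a square root. It gives $\widehat r(i,i)=0$, because $\langle A_i,A_k\rangle_n\le\langle A_i,A_i\rangle_n$ for all $k$. For $i\ne j$, the next theorem holds with or without this truncation.

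### 4.2 Consistency of the distance-estimator

**Theorem 3.** *For every graphon, with probability at least $1-1/n$, all $i,j\in[n]$ satisfy*
$$|r_W^2(\omega_i,\omega_j)-\widehat r^{\,2}(i,j)|\le2\rho_i+2\rho_j+36\sqrt{\log(n)/n}.$$

The proof is in Appendix A.1. This implies Theorem 1 and its explicit form in Issartel (2021, Section 4.2), where $\rho_i$ and $\rho_j$ have coefficient $3$.

The next result, proved in Appendix A.2, shows that the linear dependence on $\rho_i$ cannot be improved.

**Theorem 4.** *Let $\sqrt{3/n}\le\delta\le1/4$. There is a graphon on five points such that, for every estimator $\widehat d$ of the distances, both of the following hold with probability greater than $1/50$:*

- *$\rho_i\le\delta$ for all $i$;*
- *for every permutation $\sigma$ of $[n]$, at least $n-2$ ordered pairs $(i,j)$ with $i\ne j$ satisfy*
$$|r_W^2(\omega_i,\omega_j)-\widehat d^{\,2}(\sigma(i),\sigma(j))|\ge\delta/8.$$

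Fix $\gamma\ge0$ and take $\delta=(\log(n)/n)^{1/(2+2\gamma)}$, which is admissible for large $n$. The error on these pairs is then at least
$$\frac{\delta^{-\gamma}}{24}\Big(\rho_i^{1+\gamma}+\rho_j^{1+\gamma}+\sqrt{\log(n)/n}\Big),$$
and $\delta^{-\gamma}\to\infty$ when $\gamma>0$. Taking $\delta=1/4$ instead gives an error of at least $1/32$. These choices recover the three lower bounds of Issartel (2021, Section 4.2).

### 4.3 Bounds on the covering number estimator

Let $\widehat N(\epsilon)$ be the least size of a set $J\subseteq[n]$ such that every $i\in[n]$ has $\widehat r(i,j)\le\epsilon$ for some $j\in J$. Denote the smallest mass of a ball by
$$\beta(\epsilon)=\inf_{x\in\Omega}\mu(B(x,\epsilon)).$$

**Proposition 5.** *Consider any graphon. Suppose that $\eta,\epsilon>0$ satisfy*
$$\beta(\eta)\ge\frac{2\log n}{n},\qquad12\bigg(\sqrt\eta+\Big(\frac{\log n}{n}\Big)^{1/4}\bigg)\le\epsilon\le1.$$
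*Then, with probability at least $1-7/n$,*
$$N(2\epsilon)\le\widehat N(\epsilon)\le\frac1{\beta(\epsilon/8)}.$$

The proof is in Appendix B.1.

### 4.4 Consistency of the dimension estimator

Fix $D,\alpha,v>0$ and $M\ge1\ge m>0$. Issartel's class $\mathcal W(D,\alpha,m,M,v)$ consists of the pure graphons of dimension $d=\dim\Omega\le D$ such that, for all $\epsilon\in(0,v]$,
$$\beta(\epsilon)\ge\alpha\epsilon^d,\tag{$H_1$}$$
$$m\epsilon^{-d}\le N(\epsilon)\le M\epsilon^{-d}.\tag{$H_2$}$$

Put
$$e_n=\Big(\frac{2\log n}{\alpha n}\Big)^{1/(2D)}+\Big(\frac{\log n}{n}\Big)^{1/4}.$$
The dimension estimator is
$$\widehat{\dim}_D=\frac{\log\widehat N(\epsilon_D)}{\log(1/\epsilon_D)},$$
where $\epsilon_D$ is any radius of order $(\log(n)/n)^{1/(4\vee2D)}$ with $\epsilon_D\ge12e_n$. The choice $\epsilon_D=12e_n$ is allowed. This calibration of the constant is the one in the original proof, which requires the radius to exceed twice an error that it bounds by $6e_n$ (Issartel, 2021, Appendix E.1).

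**Theorem 6.** *Consider a graphon in $\mathcal W(D,\alpha,m,M,v)$ and a radius with $12e_n\le\epsilon\le(v\wedge1)/2$. With probability at least $1-7/n$,*
$$\bigg|\frac{\log\widehat N(\epsilon)}{\log(1/\epsilon)}-\dim\Omega\bigg|\le\frac{K}{\log(1/\epsilon)},\qquad K=\log\frac{8^D}{\alpha\wedge m}.\tag{3}$$
*In particular, for large $n$ and uniformly over the class, with probability at least $1-7/n$,*
$$|\widehat{\dim}_D-\dim\Omega|\le\frac{(8\vee4D)\,K}{\log n}.$$

This is Theorem 2, with $C'=7$. It is proved in Appendix B.1. The rate is optimal on the same class, as we show in Appendix B.2.

**Theorem 7.** *For $D\ge1/2$ and $n\ge8$,*
$$\inf_{\widehat d}\ \sup_{\mathcal W(D,\,1/128,\,1/4,\,128,\,1)}\mathbb P\Big[|\widehat d-\dim\Omega|\ge\frac1{2\log n}\Big]\ge\frac12-\frac1{n^2},$$
*where $\widehat d$ ranges over all estimators of the dimension.*

The lower bound of Issartel (2021, Section 4.4) has probability $1/4$, assumes $D>2$, and concerns the larger class in which $(H_1)$ and $(H_2)$ are required only for $\epsilon>1/n$. It therefore follows from Theorem 7.

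## 5. Discussion

### 5.1 On the assumptions

The proof of Theorem 6 never uses the upper inequality in $(H_2)$, so no constant depends on $M$. It also covers $d=0$ without a separate argument.

In Theorem 3, the proof allows $\rho_i$ to be replaced by $\min_{k\ne i}\|W_i-W_k\|_{L^1(\mu)}$. This quantity is never larger, and it equals $\rho_i^2$ for $\{0,1\}$-valued graphons such as those of random geometric graphs.

### 5.2 On the rates of estimation

By (3), the radius needs little tuning. For any $0<c<1/(4\vee2D)$, the choice $\epsilon=n^{-c}$ achieves the rate $1/\log n$ and requires no knowledge of $\alpha,m,M,v$.

We have not revisited the other parts of Issartel (2021), on identifiability, minimality of the assumptions, testing, sparsity and computation.

## References

A. Cholaquidis, A. Cuevas and B. Pateiro-López. On consistent estimation of dimension values. arXiv:2412.13898, 2024.

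K. Falconer. *Fractal Geometry: Mathematical Foundations and Applications*. Wiley, 1990.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

Y. Issartel. On the estimation of network complexity: dimension of graphons. *Journal of Machine Learning Research*, 22(191):1–62, 2021. arXiv:1909.02900.

Y. Issartel, C. Giraud and N. Verzelen. Minimax optimal seriation in polynomial time. arXiv:2405.08747, 2024.

B. Kégl. Intrinsic dimension estimation using packing numbers. *Advances in Neural Information Processing Systems*, 15, 2002.

A. N. Kolmogorov and V. M. Tikhomirov. $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces. *American Mathematical Society Translations (2)*, 17:277–364, 1961.

L. Lovász. *Large Networks and Graph Limits*. American Mathematical Society, 2012.

L. Lovász and B. Szegedy. Regularity partitions and the topology of graphons. arXiv:1002.4377, 2010.

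A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

A. Zeleneev. Identification and estimation of network models with nonparametric unobserved heterogeneity. arXiv:2602.06885, 2026.

Y. Zhang, E. Levina and J. Zhu. Estimating network edge probabilities by neighbourhood smoothing. *Biometrika*, 104(4):771–783, 2017. arXiv:1509.08588.

## Appendix A. Estimation of the neighborhood distance

### A.1 Proof of Theorem 3: the upper bound

Hoeffding's inequality (Hoeffding, 1963) states that a binomial variable $Z$ with $k$ trials satisfies $\mathbb P(|Z-\mathbb EZ|\ge s)\le2e^{-2s^2/k}$ for $s>0$.

Let $t=3\sqrt{\log(n)/n}$. For $i\ne j$, and given $\omega_i,\omega_j$, the number $n\langle A_i,A_j\rangle_n$ of common neighbors is binomial with parameters $n-2$ and $\langle W_i,W_j\rangle$. Take $s=nt/2$ and note that $2/n\le t/2$. Outside an event of probability at most $\binom n2\cdot2n^{-9/2}\le1/n$, we get
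$$|\langle A_i,A_j\rangle_n-\langle W_i,W_j\rangle|\le t\qquad\text{for all }i\ne j.\tag{4}$$

Assume (4) and fix $i$. Let $a=\widehat m(i)$, and choose $b\ne i$ with $r_W(\omega_i,\omega_b)=\rho_i$. For every function $g$ with $|g|\le1$, we have $|\langle g,W_i-W_b\rangle|\le\|W_i-W_b\|_{L^1}\le\rho_i$. Now write
$$\langle W_i,W_i-W_a\rangle=\langle W_i-W_b,W_i-W_a\rangle+\langle W_b,W_i-W_a\rangle.\tag{5}$$
The first term on the right is at most $\rho_i$ in absolute value, and so is the second if $a=b$. If $a\ne b$, then $b$ takes part in the maximum defining $\widehat f(i,a)$. By (4) and the minimality of $a$,
$$|\langle W_b,W_i-W_a\rangle|\le\widehat f(i,a)+2t\le\widehat f(i,b)+2t\le\rho_i+4t.$$
Hence $\langle A_i,A_a\rangle_n$ is within $2\rho_i+5t$ of $\langle W_i,W_i\rangle$.

For $i\ne j$, the bracket in (2) is therefore within $2\rho_i+2\rho_j+12t$ of
$$\langle W_i,W_i\rangle+\langle W_j,W_j\rangle-2\langle W_i,W_j\rangle=r_W^2(\omega_i,\omega_j).$$
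Taking the positive part cannot increase the error, and for $i=j$ the error is zero. $\blacksquare$

### A.2 Proof of Theorem 4: the lower bound

Put $q=1-\delta$ and $\theta=1-3/n$. The hypothesis gives $n\ge48$, $q\ge3/4$ and $\theta\ge15/16$.

Let $\Omega$ consist of two *common* types $c_+,c_-$, each of mass $\theta/2$, and three *rare* types $1,q,q^2$, each of mass $1/n$. Set $W(c_\pm,a)=W(a,c_\pm)=(1\pm a)/2$ for rare $a$, and $W=1/2$ elsewhere. With $z=(1+q^2+q^4)/(4n)$, rare types $a,b$ satisfy
$$r_W^2(c_+,c_-)=4z\le\delta^2,\qquad r_W^2(c_\pm,a)=\frac{\theta a^2}4+z,\qquad r_W^2(a,b)=\frac{\theta(a-b)^2}4.\tag{6}$$

Let $R_1$ be the event that exactly two nodes are rare, with types $1$ and $q^2$. Let $R_2$ be the event that exactly two nodes are rare, both of type $q$. Since $\theta^{n-3}\ge e^{-3}$,
$$\mathbb P(R_1)\ge\mathbb P(R_2)=\frac{n-1}{2n}\,\theta^{n-2}\ge\frac{47}{96}\cdot\frac{15}{16}\,e^{-3}>\frac1{50}.$$
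On either event $\rho_i\le\delta$ for all $i$, by (6) and $(1-q^2)/2\le\delta$.

*The law of $A$ is the same given $R_1$ and given $R_2$.* Under both events, the pair of rare nodes is uniformly distributed. Condition on these nodes $i,j$ and on their types $a,b$, and average over the independent fair signs of the common nodes $k$. The pairs $(2A_{ik}-1,\,2A_{jk}-1)$ are then independent, and each equals $(x,y)\in\{\pm1\}^2$ with probability
$$\frac12\sum_{u=\pm1}\frac{1+uax}2\cdot\frac{1+uby}2=\frac{1+abxy}4=\frac{1+q^2xy}4.$$
All other edges are fair coins, independent of each other and of these pairs. This proves the claim.

*Reduction to a count.* Set $h=\theta/4+z-\delta/8$. On $R_1$, there are $2(n-2)$ ordered pairs of nodes at squared distance $h+\delta/8$. On $R_2$, every squared distance is at most $\theta q^2/4+z$, since $\delta^2\le\theta q^2/4$. This is at most $h-\delta/8$, since $\theta(1-q^2)=\theta(2-\delta)\delta\ge\delta$.

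Let $T$ count the ordered pairs $i\ne j$ with $\widehat d^{\,2}(i,j)\ge h$. Permuting the indices does not change $T$. Hence, for every $\sigma$:

- on $R_1\cap\{T\le n-2\}$, at least $n-2$ squared distances are underestimated by $\delta/8$ or more;
- on $R_2\cap\{T>n-2\}$, at least $n-2$ are overestimated by $\delta/8$ or more.

Since $T$ has the same law given $R_1$ and given $R_2$, these two disjoint events have total probability at least $\mathbb P(R_2)>1/50$. $\blacksquare$

## Appendix B. Estimation of the Minkowski dimension

### B.1 Proofs of Proposition 5 and Theorem 6: the upper bound

**Proof of Proposition 5.** The hypotheses give $\eta\le\epsilon/8$. If the points of a set $X\subseteq\Omega$ are pairwise more than $\epsilon/4$ apart, then the balls of radius $\epsilon/8$ around them are disjoint, so
$$|X|\le\frac1{\beta(\epsilon/8)}\le\frac1{\beta(\eta)}\le n.\tag{7}$$
Fix a deterministic such set of largest size. Every point of $\Omega$ is within $\epsilon/4$ of $X$.

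Put $p=2\log(n)/n\le1$. A given ball of radius $\eta$ is missed by $n-1$ independent draws with probability at most $e^{-p(n-1)}\le3/n^2$. Apply this to the ball around each $x\in X$, and, conditionally on $\omega_i$, to the ball around each $\omega_i$. By (7) there are at most $2n$ such balls. Together with Theorem 3, this shows that with probability at least $1-7/n$:

- each $x\in X$ has an index $i_x$ with $r_W(x,\omega_{i_x})\le\eta$;
- $\rho_i\le\eta$ for all $i$, and the bound of Theorem 3 holds.

Work on this event. Every point of $\Omega$ is within $\epsilon/4+\eta\le\epsilon/2$ of some $\omega_{i_x}$. Also, since $|a-b|^2\le|a^2-b^2|$ for $a,b\ge0$, all $i,j$ satisfy
$$|\widehat r(i,j)-r_W(\omega_i,\omega_j)|\le\Big(4\eta+36\sqrt{\log(n)/n}\Big)^{1/2}\le\epsilon/2.$$

Consequently every node is within $\widehat r$-distance $\epsilon$ of some $i_x$. Thus $\widehat N(\epsilon)\le|X|$, and (7) gives the upper bound.

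Conversely, let $J$ be a set of centers attaining $\widehat N(\epsilon)$. Every point of $\Omega$ is within $\epsilon/2$ of some $\omega_{i_x}$, which is within $3\epsilon/2$ of some $\omega_j$ with $j\in J$. Hence $N(2\epsilon)\le|J|=\widehat N(\epsilon)$. $\blacksquare$

**Proof of Theorem 6.** Let $d=\dim\Omega$ and $\eta=(2\log(n)/(\alpha n))^{1/D}$. The condition on $\epsilon$ gives $\eta\le v\wedge1$, so $(H_1)$ yields
$$\beta(\eta)\ge\alpha\eta^d\ge\alpha\eta^D=2\log(n)/n.$$
Proposition 5 therefore applies. With $(H_2)$ at radius $2\epsilon$ and $(H_1)$ at radius $\epsilon/8$, its conclusion gives
$$m\,2^{-D}\le\epsilon^d\,\widehat N(\epsilon)\le8^D/\alpha.$$
Taking logarithms and dividing by $\log(1/\epsilon)$ proves (3). The second assertion follows because $\epsilon_D\to0$ and $\log(1/\epsilon_D)/\log n\to1/(4\vee2D)$. $\blacksquare$

### B.2 Proof of Theorem 7: the lower bound

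Let $L=\lfloor3\log n\rfloor$. For each of the two values $d\in\{\frac12,\ \frac12-\frac1{\log n}\}$, which are positive when $n\ge8$, define
$$\ell_k=4^{-k}\quad(0\le k\le L),\qquad\ell_k=4^{-L}\,2^{-(k-L)/d}\quad(k>L).$$
Then $\ell_{k+1}\le\ell_k/4$, and
$$1\le2^k\ell_k^d=2^{(1-2d)(k\wedge L)}\le64.\tag{8}$$

Let $\Omega_d\subseteq[0,1/3]$ be the compact set of sums $\sum_{k\ge1}\xi_k\ell_k$ with digits $\xi_k\in\{0,1\}$. Let $\mu_d$ be the law of this sum for independent fair digits. Take $W(x,y)=x+y$, so that $r_W(x,y)=|x-y|$.

*Both graphons belong to the class.* A *cell of depth $k$* is the set of points with prescribed first $k$ digits. It has mass $2^{-k}$ and diameter at most $\ell_k/3$. Two points whose digits first differ at position $j$ are at least $2\ell_j/3$ apart.

Given $\epsilon\in(0,1]$, choose $k\ge0$ with $\ell_{k+1}<\epsilon\le\ell_k$. By (8),
$$\epsilon^{-d}/2\le2^k\le64\,\epsilon^{-d}.$$
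A ball of radius $\epsilon$ contains the cell of depth $k+1$ of its center. If $k\ge1$, it lies in a cell of depth $k-1$, because $2\ell_{k-1}/3>\ell_k$. Therefore
$$\beta(\epsilon)\ge2^{-k-1}\ge\frac{\epsilon^d}{128},\qquad\frac{\epsilon^{-d}}4\le2^{k-1}\le N(\epsilon)\le2^{k+1}\le128\,\epsilon^{-d}.$$
So $(\Omega_d,\mu_d,W)$ is pure, has dimension $d$, and lies in the stated class.

*The two graphs can be coupled.* Use the same digits for each node in both models. Decide each edge in both models by comparing its probability with the same uniform variable.

The first $L$ terms of the two sums agree, and both tails lie in $[0,4^{-L}/3]$. Corresponding edge probabilities thus differ by at most $4^{-L}\le4n^{-4}$. The two graphs therefore coincide with probability at least $1-2/n^2$.

When they coincide, an estimator returns the same number in both models. That number is at least $1/(2\log n)$ away from one of the two dimensions. The two error probabilities thus sum to at least $1-2/n^2$, and the larger is at least $1/2-1/n^2$. $\blacksquare$
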